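# How Much Can High-Frequency Predictors Help? Sharp Bounds for AR(1) Factor Models of Any Size and Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-frequency forecasts use all $m$ observations of the predictors in each period, whereas conventional forecasts use period averages. We determine the largest possible population gain over all stationary factor models built from uncorrelated AR(1) components with nonnegative coefficients. The numbers of predictors and factors, and the factor strengths, are arbitrary. For linear forecasts of a future end-of-period value, or of the average over a period that has not begun, the gain is largest in the limit of a single observed random walk. The same holds for monthly nowcasts of a quarterly average. In particular, at the end of a quarter, monthly data lower the mean squared error for next quarter's average by less than 23%, and data of any frequency by less than 47%. The proof constructs one interpolation of the averages on which every linear mixed-frequency forecast can be run within this loss. For VAR(1) states whose spectral density is within a fixed factor of this class, the relative gain at horizon $h$ is $O(1/h)$. When the benchmark uses end-of-period observations instead of averages, the sharp error ratio is $\sqrt m$.

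*J.E.L. Codes:* C32, C38, C53, C55.

## 1 Introduction

Mixed-data sampling (MIDAS) regressions rest on the idea that averaging a predictor over the quarter discards useful information (Ghysels et al., 2007; Andreou et al., 2010). Factor-MIDAS carries this idea to large panels (Marcellino and Schumacher, 2010).

Hounyo and Li (2026), building on Giglio et al. (2023), adapt factor-MIDAS to weak factors and report gains at horizons of up to two years. Their benchmarks are an autoregression and other mixed-frequency methods, so the contribution of frequency itself is not isolated. Their work raises a prior question. How much can high-frequency observation of a panel be worth, and can weak factors make it worth more?

Existing answers concern particular models. Working (1960) studies averages of a random walk. Amemiya and Wu (1972), Tiao (1972) and Nijman and Palm (1990) compute the cost of aggregation in univariate ARIMA models, and Lütkepohl (1987) treats vector ARMA models. Bai et al. (2013) compare MIDAS with the Kalman filter, identifying cases of exact agreement and computing the discrepancy in others. In machine learning, Rashidinejad et al. (2020) approximate the Kalman filter by fixed lag weights under conditions on its closed-loop matrix. We know of no sharp bound that holds across panels of arbitrary size and factor strength.

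Such a bound does not follow from univariate calculations. When factors are weak, the current cross-section does not reveal them. The optimal forecast then combines many lags of many series, using some to cancel the noise in others, and aggregation can disturb this cancellation.

Our main result is that, in factor models with nonnegative AR(1) dynamics, none of this raises the gain above its random-walk value. We construct a single interpolation of the period averages. Running any linear mixed-frequency forecast on the interpolated data multiplies its mean squared forecast error (MSFE) by at most the random-walk ratio. The result covers the extremely weak factors of Onatski (2012) and long memory, two cases that Hounyo and Li leave open.

Two further results describe the scope of this finding. With leads and lags among VAR(1) factors, the gain still vanishes at rate $1/h$, whatever the loadings. For lag restrictions that retain the latest observation, the least favorable AR(1) factor model is the local level model of Muth (1960).

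Several ideas behind the proofs are classical. Comparing two information sets by simulating one from the other goes back to Blackwell (1953). Controlling a family of quadratic norms through two endpoint norms is the theme of Donoghue (1967). Our telescoping inequalities are storage inequalities in the sense of Willems (1972), and the interpolation is a discrete relative of the one-sided orthonormal splines of Strömberg (1983). The random-walk ratio itself is known. What is new is that it is the maximum.

Section 2 sets out the model and the interpolation. Section 3 states the theorems, Section 4 evaluates the bound, and Section 5 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

High-frequency dates are $t\in\mathbb Z$. Low-frequency period $k$ consists of dates $m(k-1)+1,\dots,mk$, where $m\ge2$, and $\bar x_k$ is the average of $x_t$ over that period.

We write $\ell^2_-$ for the square-summable sequences indexed by $t\le0$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The unit sequence at date $0$ is $\delta_0$, the difference operator is $(\nabla\psi)_t=\psi_t-\psi_{t-1}$, and a star on an operator denotes its adjoint. For matrices and random variables, $\|\cdot\|$ is the operator norm and the $L^2$ norm, respectively. Define
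$$
\gamma=\sqrt{\frac{m^2+2}{12}}-\frac12,\qquad
\nu=\frac{(m+1)(2m+1)}{6m},\qquad
a=\frac{m+1+2\gamma}{2m}.
$$
Then $\gamma^2+\gamma=(m^2-1)/12$, so $0<\gamma<m/\sqrt{12}<m/3<\nu\le m$. Also $a>1/2$.

### 2.2 Model Setup

Let $Z_t=(y_t,x_t')'$ be covariance stationary with mean zero. Here $x_t\in\mathbb R^N$ collects the predictors and $y_t$ may be latent. The target at horizon $h\ge1$ is either the *stock* $Y=y_{mh}$ or the *flow* $Y=\bar y_h$. In both cases we write $Y=\sum_t w_ty_t$.

We compare two best linear forecasts:

- $\mathrm{MSFE}_L$ is the error based on the averages $\{\bar x_k:k\le0\}$.
- $\mathrm{MSFE}_H$ is the error based on $\{x_t:t\le l\}$, where $l\ge0$ is the number of leading observations.

No MIDAS regression with fixed coefficients, on the predictors or on linear factors formed from them, has error below $\mathrm{MSFE}_H$. For Gaussian data, no nonlinear forecast does either.

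We call a design *admissible* in three cases:

(a) the target is a stock and $l<mh$;

(b) the target is a flow and $l\le m(h-1)$;

(c) the target is a flow, $m=3$, $h=1$ and $l\in\{1,2\}$.

For monthly predictors and a quarterly target, these cases cover $l=0,1,2$ at every horizon. Set
$$
H_l=\sum_{t>l}\Big(\sum_{j\ge t}w_j\Big)^2,\qquad C=\frac{H_0+\gamma}{H_l}.\tag{1}
$$
Thus $H_0=mh$ for a stock and $H_0=m(h-1)+\nu$ for a flow.

### 2.3 Assumptions

**Assumption 1.** *There is a finite measure $F$ on $[0,1)$, taking values in the real symmetric positive semidefinite matrices, such that $\mathbb E(Z_tZ_{t-j}')=\int\phi^{|j|}F(d\phi)$ for all $j$.*

The leading example is
$$
x_t=\beta f_t+e_t,\qquad y_t=\alpha' f_t+e_{0t},
$$
where the factors and errors are linear combinations of uncorrelated AR(1) processes with coefficients in $[0,1)$. Nothing is assumed about $\beta$, the number of factors, or the cross-sectional correlation of the errors.

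Continuous $F$ allows fractionally integrated components of order $0<d<1/2$. By the spectral theorem, the assumption also holds for centered square-integrable functions of a stationary ergodic reversible Markov chain whose transition operator is positive semidefinite.

Assumption 1 makes autocovariance matrices symmetric. The following alternative allows one factor to lead another.

**Assumption 2.** *$Z_t=\Lambda s_t$, where $s_t=\Phi s_{t-1}+\varepsilon_t$ is a stable VAR(1) with nonsingular innovation variance. Its spectral density satisfies $S_0\preceq S\preceq\chi S_0$, where $S_0$ is the spectral density of a process with autocovariances of the form in Assumption 1.*

Every such VAR has a finite $\chi$, as a constant $S_0$ shows. The index does not involve $\Lambda$. For uncorrelated blocks it can be taken as the largest block index, so adding nonnegative AR(1) errors does not increase it.

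Some restriction on the dynamics is necessary. If $x_t$ is white noise and $y_t=x_{t-mh-1}$, then $\mathrm{MSFE}_H=0<\mathrm{MSFE}_L$. In particular, Assumption 1 does not cover targets generated by an arbitrary distributed lag of the factors, such as those simulated by Hounyo and Li (2026).

### 2.4 Algorithm and Implementation

**Algorithm 1 (Running a mixed-frequency forecast on averaged data).**

*Inputs:* the averages $\{\bar x_k:k\le0\}$ and the weights of a forecast $\hat Y=\sum_{t\le l}g_t'x_t$.

S1. *Filtering.* Compute the stationary solution of $p_k=p_{k-1}+(\bar x_k-p_{k-1})/a$ for $k\le0$.

S2. *Interpolation.* Set $P_{m(k-1)+i}=p_{k-1}+(i/m)(p_k-p_{k-1})$ for $i=1,\dots,m$.

S3. *Alignment.* For $t\le l$, set $\tilde x_t=P_{t-l}$ in designs (a) and (b), and $\tilde x_t=P_{\min(t,0)}$ in design (c).

*Output:* $\tilde Y=\sum_{t\le l}g_t'\tilde x_t$.

Step S1 is the Kalman filter for an averaged random walk. It is stable because $|1-1/a|<1$. The algorithm treats each predictor separately and uses no parameter of the model.

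## 3 Efficiency Theory

### 3.1 The Largest Gain over Averaging

**Theorem 1.** *Suppose Assumption 1 holds and the design is admissible.*

*(i) For every forecast $\hat Y$ with finitely many nonzero weights, Algorithm 1 gives*
$$\mathbb E(Y-\tilde Y)^2\le C\,\mathbb E(Y-\hat Y)^2 .$$

*(ii) Consequently, $\mathrm{MSFE}_H\le\mathrm{MSFE}_L\le C\,\mathrm{MSFE}_H$.*

*(iii) The constant is sharp in every admissible design. If $x_t=y_t$ is a scalar AR(1), then $\mathrm{MSFE}_L/\mathrm{MSFE}_H\to C$ as its coefficient tends to one.*

For a flow forecast made at the end of a period, the theorem gives
$$
\frac{\mathrm{MSFE}_L}{\mathrm{MSFE}_H}\le1+\frac{\gamma}{m(h-1)+\nu}<1+\frac{\sqrt3}{6h-4}
$$
at every sampling frequency. A large panel may forecast far better than a small one. Within this class, however, its proportional gain from frequency never exceeds that of one random walk.

**Remark 1.** Past values of a flow target can be given to both forecasters by including $y_t$ in $x_t$. Withholding its high-frequency path only raises $\mathrm{MSFE}_H$, so the bound survives.

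**Remark 2.** Part (i) does not require $\hat Y$ to be optimal or correctly specified. It applies conditionally to weights estimated on an independent sample. It does not limit the value of high-frequency data for estimating those weights.

### 3.2 Factors with Leads and Lags

**Theorem 2.** *Suppose Assumption 2 holds.*

*(i) In every admissible design, $\mathrm{MSFE}_L\le\chi C\,\mathrm{MSFE}_H$.*

*(ii) There is a constant $c(\chi)$, depending only on $\chi$, such that for $h\ge2$ and $0\le l\le m$,*
$$\mathrm{MSFE}_L\le\{1+c(\chi)/h\}\,\mathrm{MSFE}_H .$$

Theorem 1 shows that the rate $1/h$ cannot be improved. We do not claim that the constants are sharp when $\chi>1$.

### 3.3 Other Lag Restrictions

Let $l=0$, and let $\mathcal S$ be a closed subspace of $\ell^2_-$ containing $\delta_0$. For example, $\mathcal S$ may be spanned by the latest observation and several MIDAS weighting functions. Write $\mathrm{MSFE}_{\mathcal S}$ for the smallest error when the lag weights of every predictor lie in $\mathcal S$.

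In the local level model, a random walk with innovation variance $1/\tau$ is observed in white noise of unit variance. Weights $b$ estimate its current level with error
$$
L_\tau(b)=\|b\|^2+\tau^{-1}\sum_{t\le0}\Big(1-\sum_{j=t}^0b_j\Big)^2 .
$$
The unrestricted minimum is $\pi_\tau=2/(1+\sqrt{1+4\tau})$. Define
$$
C(\mathcal S)=\sup_{\tau>0}\ \inf_{b\in\mathcal S}L_\tau(b)/\pi_\tau .
$$

**Theorem 3.** *Consider models satisfying Assumption 1 with finitely supported $F$. Let the target be a stock, a flow, or the current value $y_0$.*

*(i) If $C(\mathcal S)<\infty$, then $\mathrm{MSFE}_{\mathcal S}\le C(\mathcal S)\,\mathrm{MSFE}_H$. For any $\mathcal S$, if $F$ is supported on $[0,\bar\phi]$ with $0<\bar\phi<1$, this bound holds with the supremum restricted to $\tau\le\bar\phi/(1-\bar\phi)^2$.*

*(ii) For the target $y_0$, the supremum of $\mathrm{MSFE}_{\mathcal S}/\mathrm{MSFE}_H$ over all these models equals $C(\mathcal S)$.*

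*(iii) If only the end-of-period values $\{x_{mk}:k\le0\}$ are used, the supremum of the ratio equals $\sqrt m$, for each target and horizon.*

Averaging and end-of-period sampling therefore have opposite worst cases. Averaging costs most when the factor is observed without noise, and its cost fades with the horizon. Sampling costs most when a persistent factor is extremely weak, and its worst-case cost does not fade.

## 4 Numerical Values

Table 1 evaluates (1) at the horizons used by Hounyo and Li (2026).

**Table 1. Infimum of $\mathrm{MSFE}_H/\mathrm{MSFE}_L$ for a flow under Assumption 1**

| Design | $h=1$ | $h=2$ | $h=4$ | $h=8$ |
|---|---|---|---|---|
| $m=3,\ l=0$ | 0.773 | 0.909 | 0.958 | 0.980 |
| $m=3,\ l=1$ | 0.276 | 0.709 | 0.868 | 0.937 |
| $m=3,\ l=2$ | 0.055 | 0.510 | 0.777 | 0.893 |
| $m\to\infty,\ l=0$ | 0.536 | 0.822 | 0.920 | 0.962 |

*Notes:* Entries are $1/C$, rounded to three decimals.

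The rows with $l=0$ isolate frequency, while the other rows add more recent information. Four quarters ahead, monthly frequency alone lowers the MSFE by at most 4.2%. A larger population gain over the best quarterly forecast from the same predictors would contradict Assumption 1.

## 5 Conclusion

In factor models with nonnegative AR(1) dynamics, the maximal value of high-frequency predictors over their averages is given by a random-walk formula in every admissible design. Neither the size of the panel nor the weakness of its factors can raise it. Sharp bounds for flow nowcasts at general $m$, and for higher-order dynamics, remain open.

# Appendices

## A Mathematical Proofs

Let $s_t$ be a scalar AR(1) with coefficient $\phi\in[0,1)$ and unit innovation variance, and put $q=1-\phi$. For square-summable $e$ and for $\psi\in\ell^2_-$, define
$$
|e|_\phi^2=\operatorname{Var}\Big(\sum_te_ts_t\Big)=\sum_t\Big(\sum_{j\ge t}\phi^{j-t}e_j\Big)^2,\qquad
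\mathcal E(\psi)=\sum_{t\le0}(\psi_t-\phi\psi_{t-1})^2 .
$$
The map $\psi\mapsto(\psi_t-\phi\psi_{t-1})_t$ is invertible on $\ell^2_-$. Hence
$$
|e|_\phi=\sup\{\langle e,\psi\rangle:\mathcal E(\psi)\le1\},\qquad e\in\ell^2_-.\tag{A1}
$$
Expanding the square, and taking $e=\delta_0$ in (A1), give respectively
$$
\mathcal E(\psi)=\phi\|\nabla\psi\|^2+q^2\|\psi\|^2+\phi q\psi_0^2,\qquad
\mathcal E(\psi)\ge(1-\phi^2)\psi_0^2.\tag{A2}
$$
For target weights $w$ supported on $t\ge1$, put
$$
\omega_t=\sum_{j\ge t}\phi^{j-t}w_j,\qquad \kappa=\omega_0,\qquad v=\sum_{t\ge1}\omega_t^2 .
$$
Then, for $\alpha\in\mathbb R$ and $g\in\ell^2_-$,
$$
|\alpha w-g|_\phi^2=\alpha^2v+|\alpha\kappa\delta_0-g|_\phi^2.\tag{A3}
$$

### A.1 Proof of Theorem 1

Algorithm 1 replaces the weights $g$ of each predictor by $\mathcal Rg$, for one linear map $\mathcal R$. The new weights are constant within periods and decay geometrically. We claim that
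$$
|\alpha w-\mathcal Rg|_\phi^2\le C\,|\alpha w-g|_\phi^2\qquad\text{for all }\alpha,\ g,\ \phi\in[0,1).\tag{A4}
$$
By continuity it suffices to take $\phi>0$.

In designs (a) and (b), Lemma 5 removes the leads at cost $H_0/H_l$. Lemma 4 then passes to averages at cost $(H_0+\gamma)/H_0$. The product is $C$.

In design (c), $(H_0,H_1,H_2)=(14,5,1)/9$. Lemma 6 passes from $l=2$ to $l=1$ at cost $5=H_1/H_2$. For $\phi\ge1/5$, it passes from $l=1$ to $l=0$ at cost $14/5=H_0/H_1$, and Lemma 4 completes the argument. For $\phi<1/5$, these last two steps cost at most $3$ and $65/56$. Their product is below $3.5$, whereas $(H_0+\gamma)/H_1>3.6$. This proves (A4).

Let $\mu=\operatorname{tr}F$, and let $\lambda_i(\phi)$ be the columns of the symmetric square root of $dF/d\mu$. For absolutely summable vector weights $E_t$, Assumption 1 gives
$$
\operatorname{Var}\Big(\sum_tE_t'Z_t\Big)=\sum_i\int(1-\phi^2)\,\big|(\lambda_i(\phi)'E_t)_t\big|_\phi^2\,\mu(d\phi).\tag{A5}
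$$
For the error $Y-\hat Y$, each scalar sequence on the right has the form $\alpha w-g$. For $Y-\tilde Y$, it becomes $\alpha w-\mathcal Rg$. Integrating (A4) proves (i), and taking the infimum over $\hat Y$ proves (ii).

For (iii), let $x_t=y_t=s_t$. Then $\mathrm{MSFE}_H=\sum_{t>l}\omega_t^2\to H_l$ as $\phi\uparrow1$. The sequence $\psi$ of Lemma 2(iii) is orthogonal to all weights that are constant within periods. By (A1)–(A3),
$$
\mathrm{MSFE}_L\ge v+\kappa^2/\mathcal E(\psi)\longrightarrow H_0+\gamma .
$$
Together with (ii), this proves (iii). ∎

### A.2 Proof of Theorem 2

The variance of any linear filter under $S$ lies between $1$ and $\chi$ times its variance under $S_0$. Part (i) therefore follows from Theorem 1(i). It also settles $h=2$ in part (ii), since then $C\le7$. Let $h\ge3$ and normalize $\operatorname{Var}(\varepsilon_t)=I$.

*Step 1: bounds on powers of $\Phi$.* For $z=e^{i\theta}$ we have $|1-\phi z|^2=q^2+\phi|1-z|^2$. Therefore
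$$
S_0(\pi)\preceq S_0(\theta)\preceq4|1-z|^{-2}S_0(\pi).
$$
The first inequality gives
$$I=\operatorname{Var}(s_t-\Phi s_{t-1})\succeq S_0(\pi)+\Phi S_0(\pi)\Phi'\succeq S_0(\pi).$$
The second then gives $\|(1-z)(I-z\Phi)^{-1}\|\le2\sqrt\chi$ on the unit circle, and hence on the disc by the maximum principle.

We use the following theorem of Nagy and Zemánek (1999) and Lyubich (1999). Suppose an operator $T$ on a complex Banach space has spectrum in the closed unit disc, and $|\zeta-1|\,\|(\zeta-T)^{-1}\|$ is bounded on $|\zeta|>1$. Then $\|T^i\|$ and $(i+1)\|T^i(I-T)\|$ are bounded in $i\ge0$.

Applying this theorem to Hilbert direct sums shows that its bounds are uniform over matrices sharing a resolvent bound. Hence, for some $c$ depending only on $\chi$,
$$
\|\Phi^i\|\le c,\qquad\|\Phi^i(I-\Phi)\|\le c/(i+1).\tag{A6}
$$

*Step 2: distant forecasts move slowly.* The target equals $b's_{m(h-1)}$, for some vector $b$, plus later innovations. Put $n=m(h-1)-l\ge mh/3$. Let $\mathbb P_t$ be the projection on the closed span of $\{x_j:j\le t\}$, and define
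$$
\hat Y_t=\mathbb P_tb's_{t+n},\qquad M_n=\|(I-\mathbb P_0)b's_n\|^2,\qquad v_n=\sum_{0\le i<n}\|b'\Phi^i\|^2 .
$$
The optimal high-frequency forecast is $\hat Y_l$. Also $M_n=v_n+\|(I-\mathbb P_0)b'\Phi^ns_0\|^2$ and $M_n\le\mathrm{MSFE}_H$.

Choose $i_0\le n/2$ with $\|b'\Phi^{i_0}\|^2\le2v_n/n$. By (A6), $v_{n+j}-v_n\le2c^2jv_n/n$. For $k\ge n$, (A6) also gives
$$
\|b'\Phi^k(I-\Phi)s_0\|^2=\sum_{i\ge k}\|b'\Phi^i(I-\Phi)\|^2\le4c^2v_n/n^2 .
$$
Thus $\eta_j:=\|b'(\Phi^{n+j}-\Phi^n)s_0\|\le2cj\sqrt{v_n}/n$. The orthogonal decomposition
$$
\hat Y_0-\hat Y_{-j}=(\mathbb P_0-\mathbb P_{-j})b's_n+\mathbb P_{-j}b'(\Phi^{n+j}-\Phi^n)s_{-j}
$$
yields
$$
\|\hat Y_0-\hat Y_{-j}\|^2\le M_{n+j}-M_n+\eta_j^2\le v_{n+j}-v_n+2\eta_j\sqrt{M_n}+2\eta_j^2 .
$$
For $j\le2m$ we have $j/n\le6/h$. So $\Delta:=\max_{0\le j\le2m}\|\hat Y_0-\hat Y_{-j}\|$ satisfies $\Delta^2\le c'M_n/h$, where $c'$ depends only on $\chi$.

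*Step 3: passing to averages.* The density $S$ is bounded above and below. Hence $\check Y=m^{-1}\sum_{j=0}^{m-1}\hat Y_{-j}$ equals $\sum_{t\le0}g_t's_t$, where $g$ is square summable with values in the row space of the predictor loadings. By stationarity, $\|\hat Y_l-\check Y\|\le\Delta$. Moreover, $m\nabla^*g$ is the weight sequence of $\hat Y_0-\hat Y_{-m}$.

Average $g$ within periods to obtain a low-frequency forecast $\tilde Y$. Formula (A5) for $S_0$ extends to square-summable weights, by writing both sides as frequency integrals. Lemma 7 and the comparison of $S$ with $S_0$ then give $\|\check Y-\tilde Y\|\le\sqrt{2\chi}\,\Delta$. Therefore
$$
\mathrm{MSFE}_L-\mathrm{MSFE}_H\le\|\hat Y_l-\tilde Y\|^2\le(1+\sqrt{2\chi})^2c'\,\mathrm{MSFE}_H/h.\qquad∎
$$

### A.3 Proof of Theorem 3

*The local level model.* Write $\tau=\lambda/(1-\lambda)^2$ with $\lambda\in(0,1)$, and let $b_{\tau,t}=(1-\lambda)\lambda^{-t}$ for $t\le0$. Direct calculation gives
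$$
(I+\tau\nabla^*\nabla)b_\tau=\delta_0,\qquad 1-\sum_{j=t}^0b_{\tau,j}=\tau(\nabla b_\tau)_t,\qquad L_\tau(b_\tau)=b_{\tau,0}=\pi_\tau .
$$
Suppose $L_\tau(b)<\infty$, and put $e=b_\tau-b$ and $E_t=\sum_{j=t}^0e_j$. Then $E\in\ell^2_-$ and $e=\nabla^*E$. The cross terms cancel, so
$$
L_\tau(b)-\pi_\tau=\|e\|^2+\tau^{-1}\|E\|^2.\tag{A7}
$$

*(i)* Only second moments matter, so we may take $Z_t=\Lambda s_t$, where $s_t$ stacks finitely many uncorrelated AR(1) processes with unit innovation variances. Let $\Phi$ be the diagonal matrix of their coefficients, and put $A=(I-\Phi)^2$. Each target is $c's_0$, for some vector $c$, plus future innovations. These add equally to both errors, so it suffices to treat $c's_0$.

By (A1) and (A2), the variance of $\sum_te_t's_t$ is $\langle e,\mathcal P^{-1}e\rangle$, where
$$
\mathcal P\psi=A\psi+\Phi\nabla^*\nabla\psi+\delta_0\,\Phi(I-\Phi)\psi_0 .
$$
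Let $V$ be the row space of the predictor loadings, and let $g$ be the optimal $V$-valued weights. The normal equations say that $\psi=\mathcal P^{-1}(\delta_0c-g)$ takes values in $V^\perp$. Also $\mathrm{MSFE}_H=\langle\psi,\mathcal P\psi\rangle$.

Choose a basis $\zeta_k$ of $V^\perp$ with $\zeta_j'A\zeta_k=1_{j=k}$ and $\zeta_j'\Phi\zeta_k=\tau_k1_{j=k}$. If $\Phi\preceq\bar\phi I$, then $0\le\tau_k\le\bar\phi/(1-\bar\phi)^2$. Write $\psi=\sum_k\psi^k\zeta_k$. Multiplying $\mathcal P\psi=\delta_0c-g$ by $\zeta_k'$ gives
$$(I+\tau_k\nabla^*\nabla)\psi^k=\beta_k\delta_0$$
for some scalar $\beta_k$.

If $\tau_k=0$, then $\Phi\zeta_k=0$ and $\psi^k=\beta_k\delta_0$. Otherwise $\psi^k=\beta_kb_{\tau_k}$. All sums below run over $k$ with $\tau_k>0$. Substitution gives
$$
g=\delta_0v_0+\sum_k\beta_kb_{\tau_k}v_k,\qquad v_k=(\Phi/\tau_k-A)\zeta_k,
$$
for some vector $v_0$. Each $v_k$ is orthogonal to every $\zeta_j$, so it lies in $V$. Hence $v_0\in V$ as well. Dropping nonnegative terms from $\langle\psi,\mathcal P\psi\rangle$ gives
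$$
\mathrm{MSFE}_H\ge\sum_k\beta_k^2\pi_{\tau_k}.\tag{A8}
$$

Now replace each $b_{\tau_k}$ in $g$ by any $b^k\in\mathcal S$ with $L_{\tau_k}(b^k)<\infty$. The resulting forecast obeys the lag restriction. Define $e^k$ and $E^k$ as in (A7). For any square-summable vector sequence $\xi$,
$$
\Big\langle\sum_k\beta_ke^kv_k,\ \xi\Big\rangle
=\sum_k\beta_k\Big\{\tau_k^{-1}\langle E^k,\zeta_k'\Phi\nabla\xi\rangle-\langle e^k,\zeta_k'A\xi\rangle\Big\}.
$$
Bessel's inequality for the forms $\Phi$ and $A$ gives
$$
\sum_k\big\{\tau_k^{-1}\|\zeta_k'\Phi\nabla\xi\|^2+\|\zeta_k'A\xi\|^2\big\}\le\langle\xi,\mathcal P\xi\rangle .
$$
The excess MSFE is the variance of the change in the forecast. By Cauchy–Schwarz, (A1) and (A7), it is at most $\sum_k\beta_k^2\{L_{\tau_k}(b^k)-\pi_{\tau_k}\}$. Taking infima over the $b^k$ and using (A8) proves (i).

*(ii)* Let $y_t=\tau^{-1/2}s_t$ for a scalar AR(1), and let $x_t$ be $y_t$ plus uncorrelated unit white noise. Weights $b$ have error $\|b\|^2+\tau^{-1}|\delta_0-b|_\phi^2$. By (A1) and (A2), this is at most $L_\tau(b)/\phi$. So $\limsup_{\phi\uparrow1}\mathrm{MSFE}_H\le\pi_\tau$.

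The restricted minimizers have norm at most one, because $\delta_0\in\mathcal S$. Passing to a weakly convergent subsequence and applying Fatou's lemma gives $\liminf_{\phi\uparrow1}\mathrm{MSFE}_{\mathcal S}\ge\inf_{\mathcal S}L_\tau$. Taking the supremum over $\tau$ proves (ii).

*(iii)* On sequences supported on multiples of $m$, $L_\tau$ reduces to $L_{\tau/m}$. The ratio
$$
\frac{\pi_{\tau/m}}{\pi_\tau}=\frac{1+\sqrt{1+4\tau}}{1+\sqrt{1+4\tau/m}}
$$
is at most $\sqrt m$ and tends to $\sqrt m$ as $\tau\to\infty$.

For a future target in the model of (ii), each MSFE equals $v/\tau$ plus $\kappa^2$ times the corresponding MSFE for $y_0$. As $\phi\uparrow1$, the lower limit of their ratio is at least $(H_0/\tau+\pi_{\tau/m})/(H_0/\tau+\pi_\tau)$. This also tends to $\sqrt m$. ∎

## B Technical Lemmas and Their Proofs

Except in Lemma 7, we take $0<\phi<1$ and put $u=v/\kappa^2$. Let $\mathcal I$ be the bounded operator on $\ell^2_-$ that averages a sequence within periods and then applies S1 and S2.

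**Lemma 1.** *Let $\mathcal K$ be a bounded operator on $\ell^2_-$, and let $D>1$. Suppose that for all $\psi$, with $r=\psi_0-(\mathcal K\psi)_0$,*
$$
\frac{r^2}{(D-1)u}\le\mathcal E(\psi)-\frac{\mathcal E(\mathcal K\psi)}D .
$$
*Then $|\alpha w-\mathcal K^*g|_\phi^2\le D|\alpha w-g|_\phi^2$ for all $\alpha\in\mathbb R$ and $g\in\ell^2_-$.*

*Proof.* Put $e=\alpha\kappa\delta_0-g$. Then
$$\langle\alpha\kappa\delta_0-\mathcal K^*g,\psi\rangle=\alpha\kappa r+\langle e,\mathcal K\psi\rangle.$$
By (A1), Cauchy–Schwarz and the hypothesis, the square of this quantity is at most $\{(D-1)\alpha^2v+D|e|_\phi^2\}\mathcal E(\psi)$. Apply (A1) and (A3). ∎

**Lemma 2.** *For $\psi\in\ell^2_-$ and $P=\mathcal I\psi$:*

*(i) $\|P\|^2+\gamma P_0^2\le\|\psi\|^2$;*

*(ii) $\|\nabla P\|^2+(\psi_0-P_0)^2/\gamma\le\|\nabla\psi\|^2$.*

*(iii) Moreover, some $\psi\in\ell^2_-$ has zero period averages, $\psi_0=1$ and $\|\nabla\psi\|^2=1/\gamma$.*

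*Proof.* The definitions give $ma=\gamma+(m+1)/2$ and $ma^2=\gamma+\nu$. Put $d_k=p_k-p_{k-1}$, so that $\bar\psi_k=p_{k-1}+ad_k$.

(i) Over period $k$, $\sum P_t^2=mp_{k-1}^2+(m+1)p_{k-1}d_k+\nu d_k^2$. Hence
$$
\sum\psi_t^2\ge m\bar\psi_k^2=\sum P_t^2+\gamma(p_k^2-p_{k-1}^2).
$$
Sum over $k\le0$.

(ii) Let $r_k=\psi_{mk}-p_k$. Let $\xi\in\mathbb R^{m+1}$ consist of $r_{k-1}/\sqrt\gamma$ followed by the $m$ increments of $\psi$ in period $k$. Define
$$
U=\Big(\sqrt\gamma,\ 1,\ \tfrac{m-1}m,\dots,\tfrac1m\Big),\qquad W=(\sqrt\gamma,1,\dots,1).
$$
Then $ad_k=\langle U,\xi\rangle$ and $d_k+r_k=\langle W,\xi\rangle$. Also $\|U\|^2=ma^2$, $\langle U,W\rangle=ma$ and $\|W\|^2=m+\gamma$.

It follows that $U/a$ and $W-U/a$ are orthogonal, with squared norms $m$ and $\gamma$. Bessel's inequality gives
$$
\frac{d_k^2}m+\frac{r_k^2}\gamma\le\frac{r_{k-1}^2}\gamma+\sum_{t\text{ in period }k}(\nabla\psi)_t^2 .
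$$
Sum over $k\le0$, noting that $\|\nabla P\|^2=\sum_kd_k^2/m$.

(iii) Set $\psi_{mk}=(1-1/a)^{-k}$ for $k\le0$. The vector $\xi=\psi_{mk}(W-U/a)/\gamma$ has first coordinate $\psi_{m(k-1)}/\sqrt\gamma$. Use its remaining coordinates as the increments in period $k$. This is consistent, since $\langle W,\xi\rangle=\psi_{mk}$. The period average is $\langle U,\xi\rangle=0$. The squared increments sum to $(\psi_{mk}^2-\psi_{m(k-1)}^2)/\gamma$, which telescopes to $1/\gamma$. ∎

**Lemma 3.** *(i) For a stock at date $n\ge1$, $\phi u\ge n+qn^2$.*

*(ii) For an average over dates $n+1,\dots,n+m$ with $n\ge0$, $\phi u\ge n+\nu+qn(n+2\nu)$.*

*(iii) When $n=0$ in (ii), $\phi u\ge\nu/\phi$. If also $qm\le1$, then $\phi u\ge\nu+q(m^2-1)/36$.*

*Proof.* For a stock, $\phi u=\sum_{j=1}^n\phi^{1-2j}$. For an average,
$$
\phi u=\sum_{j=1}^n\phi^{1-2j}+\phi^{-2n-1}\sum_{i=1}^m\Big(\frac{i\mu_i}{m\mu_m}\Big)^2,\qquad \mu_i=\frac1i\sum_{j=0}^{i-1}\phi^j .
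$$
The $\mu_i$ decrease, $\sum_{i=1}^m(i/m)^2=\nu$, and $\phi^{-k}\ge1+kq$. These facts give every claim except the last.

If $qm\le1$ and $i<m$, then $\phi^{i-1}\ge(1-1/m)^{m-1}>1/3$. Hence
$$
\mu_i-\mu_{i+1}=\frac{\sum_{j=0}^{i-1}(\phi^j-\phi^i)}{i(i+1)}\ge\frac{q\phi^{i-1}}2\ge\frac q6 .
$$
Since $\mu_m\le1$, this gives $(\mu_i/\mu_m)^2\ge1+q(m-i)/3$. Finally, use $\sum_{i=1}^mi^2(m-i)=m^2(m^2-1)/12$. ∎

**Lemma 4.** *For a stock or flow with $h\ge1$, and all $\alpha\in\mathbb R$ and $g\in\ell^2_-$,*
$$|\alpha w-\mathcal I^*g|_\phi^2\le(1+\gamma/H_0)\,|\alpha w-g|_\phi^2 .$$
*For a flow with $m=3$, $h=1$ and $\phi\le1/5$, the constant may be replaced by $65/56$.*

*Proof.* Write $H=H_0$, $P=\mathcal I\psi$, $p=P_0$ and $r=\psi_0-p$. By (A2) and Lemma 2,
$$
\begin{aligned}
\mathcal E(\psi)-\mathcal E(P)&\ge\frac{\phi r^2}\gamma+q^2\gamma p^2+\phi q(2pr+r^2)\\
&\ge\frac\phi\gamma(r+q\gamma p)^2+\phi qr^2.
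\end{aligned}\tag{B1}
$$
Take $D=1+\gamma/H$. The second part of (A2) gives
$$(1-1/D)\,\mathcal E(P)\ge\frac{2\phi q\gamma}{H+\gamma}\,p^2.$$
Adding this to (B1) and minimizing over $p$ yields
$$
\mathcal E(\psi)-\frac{\mathcal E(P)}D\ge\frac\phi\gamma Rr^2,\qquad R=q\gamma+\frac1{1+q(H+\gamma)/2}.
$$
By Lemma 1, it remains to show that $\phi uR\ge H$. Since $H\ge\gamma$,
$$
R\ge\frac{1+q\gamma}{1+q(H+\gamma)/2}\ge\frac1{1+q(H-\gamma)/2}.
$$
So it suffices that
$$
\phi u\ge H+qH(H-\gamma)/2.\tag{B2}
$$
For a stock, Lemma 3(i) gives (B2). For a flow with $h\ge2$, we have $n=m(h-1)\ge\nu$. Then $n(n+2\nu)\ge H^2/2$, and Lemma 3(ii) gives (B2).

For a flow with $h=1$, we have $H=\nu$. The bound $\gamma\ge m/\sqrt{12}-1/2$ gives
$$\nu-\gamma\le m/22+1+1/(6m).$$
If $m\le20$, then $\nu-\gamma\le2$, and (B2) follows from $\phi u\ge\nu/\phi\ge\nu(1+q)$.

If $m>20$, then $\nu-\gamma\le m/10$ and $m/4\le\gamma\le\nu\le m/2$. There are two cases.

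- When $qm\le1$, Lemma 3(iii) gives (B2), because $(m^2-1)/36\ge m^2/40\ge\nu(\nu-\gamma)/2$.
- When $qm>1$, we have $q\gamma(\nu+\gamma)\ge m/8\ge\nu-\gamma$. Rearranging gives $R\ge1$, so $\phi uR\ge\nu$ directly.

For the last claim, (B1) gives $\mathcal E(\psi)-\mathcal E(P)/D\ge\phi qr^2$ for every $D>1$. Also $1/(\phi qu)\le\phi/(q\nu)\le9/56$. Lemma 1 therefore applies with $D=65/56$. ∎

**Lemma 5.** *In designs (a) and (b), let $g$ be supported on $t\le l$, and put $\tilde g_t=g_{t+l}$. Then*
$$|\alpha w-\tilde g|_\phi^2\le(H_0/H_l)\,|\alpha w-g|_\phi^2.$$

*Proof.* Assume $l\ge1$. Put $H=H_l$ and $D=H_0/H_l=1+l/H$. Relabel dates so that $l$ becomes $0$, and compute $u$ from this origin. Take $(\mathcal K\psi)_t=\psi_{t-l}$, and define
$$
A_l=\sum_{j=0}^{l-1}\phi^{2j},\qquad B_l=\frac{(1-\phi^l)^2}{1-\phi^2}.
$$
With $p=\psi_{-l}$, Cauchy–Schwarz and (A2) give
$$
\mathcal E(\psi)-\mathcal E(\mathcal K\psi)\ge(\psi_0-\phi^lp)^2/A_l,\qquad
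\mathcal E(\mathcal K\psi)\ge(1-\phi^2)p^2 .
$$
Since $r=(\psi_0-\phi^lp)-(1-\phi^l)p$, a second application of Cauchy–Schwarz gives
$$
r^2\le\{A_l+(1+H/l)B_l\}\,\{\mathcal E(\psi)-\mathcal E(\mathcal K\psi)/D\}.
$$
The increments of $A_j+2B_j$ in $j$ equal
$$\frac{4\phi^j}{1+\phi}-\phi^{2j}\le\frac4{(1+\phi)^2}\le\frac1\phi.$$
Hence $A_l+2B_l\le l/\phi$. Also $B_l\le l^2q/(2\phi)$. Therefore
$$
A_l+(1+H/l)B_l\le(l/\phi)\{1+q(H-l)_+/2\}.
$$
By Lemma 1, it suffices that $\phi u\ge H+qH(H-l)_+/2$.

For a stock, this follows from Lemma 3(i). For a flow, $l\ge1$ forces $h\ge2$, so $n=m(h-1)-l$ satisfies $n+l\ge\nu$. Then $H-l=n+\nu-l\le2n$, and Lemma 3(ii) applies. ∎

**Lemma 6.** *In design (c), let $g$ be supported on $t\le l$. Obtain $\tilde g$ by moving the weight at date $l$ to date $l-1$. Then $|\alpha w-\tilde g|_\phi^2\le D|\alpha w-g|_\phi^2$, where:*

- *$D=5$ if $l=2$;*
- *$D=14/5$ if $l=1$ and $\phi\ge1/5$;*
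- *$D=3$ if $l=1$ and $\phi<1/5$.*

*Proof.* Let $\xi_t=\sum_{j\ge t}\phi^{j-t}(\alpha w_j-g_j)$, and put $X^2=\sum_{t<l}\xi_t^2$ and $v^+=\sum_{t>l}\omega_t^2$. The original error is $\alpha^2v^++\xi_l^2+X^2$, and $g_l=\alpha\omega_l-\xi_l$.

The move changes $\xi_l$ to $\alpha\omega_l$. For $t<l$, it subtracts $qg_l\phi^{l-1-t}$ from $\xi_t$. The new error is therefore at most
$$
\alpha^2(v^++\omega_l^2)+\Big\{X+\sqrt{q/(1+\phi)}\,\big(|\xi_l|+|\alpha|\omega_l\big)\Big\}^2 .
$$
By Cauchy–Schwarz, the claim holds if $G=(D-1)v^+-\omega_l^2$ is positive and
$$
2/D+q\omega_l^2/G\le1+\phi.\tag{B3}
$$
These conditions are invariant to the scale of $w$, so take $w_1=w_2=w_3=1$.

For $l=2$ and $D=5$, we have $v^+=1$, $\omega_2=1+\phi$ and $G=q(3+\phi)$. Condition (B3) becomes $2/5\le2(1+\phi)/(3+\phi)$, which holds.

For $l=1$, we have $v^+=1+(1+\phi)^2$ and $\omega_1=1+\phi+\phi^2$. With $D=14/5$, we get $G=qQ/5$, where $Q=13+21\phi+15\phi^2+5\phi^3$. Now
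$$
(10+13\phi)Q-130\omega_1^2=119\phi+33\phi^2-15\phi^3-65\phi^4\ge0 .
$$
So the left side of (B3) is at most $5/7+5/13+\phi/2$. This is at most $1+\phi$ when $\phi\ge1/5$.

With $D=3$ and $\phi<1/5$, we get $G=3+2\phi-\phi^2-2\phi^3-\phi^4\ge3$. Also $q\omega_1^2=(1-\phi^3)\omega_1\le1+2\phi$. Again (B3) holds. ∎

**Lemma 7.** *Let $\mathcal A$ replace each entry of a sequence by its period average. For $g\in\ell^2_-$ and $\phi\in[0,1)$,*
$$|g-\mathcal Ag|_\phi^2\le2m^2|\nabla^*g|_\phi^2.$$

*Proof.* Given $\psi$, let $\Psi$ consist of the within-period partial sums of $\psi-\mathcal A\psi$. It vanishes at period ends, so $\nabla\Psi=\psi-\mathcal A\psi$. Cauchy–Schwarz within each period gives $\|\nabla\Psi\|\le m\|\nabla\psi\|$ and $\|\Psi\|\le m\|\psi\|$. By (A2),
$$
\mathcal E(\Psi)=\|\phi\nabla\Psi+q\Psi\|^2\le2m^2\mathcal E(\psi).
$$
Since $\langle g-\mathcal Ag,\psi\rangle=\langle\nabla^*g,\Psi\rangle$, the claim follows from (A1). ∎
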